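# Robust Q-learning Can Learn the Policy Faster than the Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free methods for robust Markov decision processes (RMDPs) are usually judged by their Q-function, although it is the greedy policy that gets deployed. We determine the cost of both for the resampling-based Q-learning of Jiao and Li (2026), with discount factor $\gamma$ and total variation (TV) uncertainty level $\sigma$. With a constant stepsize, an $\varepsilon$-optimal greedy policy and an $\varepsilon$-accurate Q-function require, respectively,

$$\frac{1}{\varepsilon^2(1-\gamma)^2\max\{1-\gamma,\sigma\}^3}\qquad\text{and}\qquad\frac{1}{\varepsilon^2(1-\gamma)^3\max\{1-\gamma,\sigma\}}$$

samples per state-action pair, up to logarithmic factors. We prove matching lower bounds whenever $\sigma$ and $1-\gamma$ are below a universal constant. The second lower bound holds for every deterministic stepsize and target schedule, and confirms a conjecture of Jiao and Li. The two costs cross at $\sigma\asymp\sqrt{1-\gamma}$. For constant $\sigma$, the policy is minimax optimal although the values are not. For $\sigma=0$, the greedy policy of classical constant-stepsize Q-learning has complexity $\widetilde\Theta(\varepsilon^{-2}(1-\gamma)^{-5})$. The upper bounds extend to a single trajectory with $O(SA)$ memory.

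## 1 Introduction

Reinforcement learning (RL) agents are often trained in one environment and run in a slightly different one. RMDPs account for this by scoring a policy against the worst transition kernel near a nominal one (Iyengar, 2005; Nilim and El Ghaoui, 2005). For TV neighborhoods, the minimax sample complexity is known and is attained by a model-based method (Shi et al., 2023).

Jiao and Li (2026) brought Q-learning to this setting. They turn a nominal transition into a worst-case one by redirecting the best $\sigma$-fraction of next states to the worst state. Their bound for the Q-function exceeds the minimax rate by a factor $1/(1-\gamma)$, which they conjecture Q-learning cannot avoid. They give no guarantee for the policy.

### 1.1 Challenges

Throughout, put
$$H=\frac1{1-\gamma},\qquad \beta=\gamma(1-\sigma),\qquad \kappa=\frac1{1-\beta}\asymp\frac1{\max\{1-\gamma,\sigma\}}.$$
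Starting from $Q_0=0$, robust Q-learning updates each state-action pair $z$ by
$$Q_{t+1}(z)=(1-\eta_t)Q_t(z)+\eta_t\big(r(z)+\gamma V_{d(t)}(s_t'(z))\big).\tag{1}$$
Here $V_t=\max_aQ_t(\cdot,a)$, the index $d(t)\le t$ selects the target, and $s_t'(z)$ is the redirected sample.

Jiao and Li obtain an $\varepsilon$-accurate Q-function from $\widetilde O(H^3\kappa/\varepsilon^2)$ samples per pair. The usual passage to the greedy policy (Singh and Yee, 1994) multiplies the error by $2H$ and gives $\widetilde O(H^5\kappa/\varepsilon^2)$. This conversion hides two opposing effects. Much of the error in $Q_T$ is shared by all actions and does not affect the policy. On the other hand, a small fluctuation can make an inferior self-loop greedy, and a stationary policy then repeats it forever. We therefore ask:

> How many samples does the greedy policy of robust Q-learning need, and is this more or fewer than its Q-function needs?

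The main obstacle is that the error of $Q_T$ is dominated by maximization bias, which has no closed form. A sharp bound for the policy must cancel this bias without computing it.

### 1.2 Contributions

- **The policy.** With a constant stepsize, the greedy policy has sample complexity $\widetilde\Theta(H^2\kappa^3/\varepsilon^2)$ per pair (Theorems 1 and 2).
- **The values.** No deterministic choice of $\eta_t$ and $d(t)$ makes $Q_T$ accurate with $o(H^3\kappa/\varepsilon^2)$ samples, even with exact resampling (Theorem 3).
- **A single trajectory.** Adding one computable scalar to $Q_T$ lowers the cost of the values to $\widetilde O(H^2\kappa^2/\varepsilon^2)$. On a trajectory, this improves both terms of the bound of Jiao and Li by the factor $H/\kappa$ (Corollary 1).

### 1.3 Related Works

For standard MDPs, Li et al. (2024) proved that Q-learning estimates the Q-function with $\widetilde\Theta(H^4/\varepsilon^2)$ samples per pair. Their lower bound treats rescaled linear stepsizes and exploits the overestimation noted by Thrun and Schwartz (1993). We borrow their use of duplicated actions. Zhang et al. (2024) showed that constant-stepsize Q-learning can have a stationary bias of order $\sqrt\eta$. We know of no earlier tight bound for the greedy policy, even at $\sigma=0$.

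Our lower bounds concern recursion (1), not all model-free methods. At $\sigma=0$, variance reduction attains the minimax rate (Sidford et al., 2018). Model-free methods for other uncertainty sets appear in Wang et al. (2023) and Wang and Zhang (2026).

| Output | Earlier upper bound | This work, upper | This work, lower |
|---|---|---|---|
| Model-based policy | $H^2\kappa$ (minimax) | | |
| $Q_T$ | $H^3\kappa$ | $H^3\kappa$ | $H^3\kappa$, all stepsizes |
| $Q_T$ plus a scalar | $H^3\kappa$ | $H^2\kappa^2$ | |
| Greedy policy | $H^5\kappa$ (by conversion) | $H^2\kappa^3$ | $H^2\kappa^3$, constant stepsize |
| Greedy policy, $\sigma=0$ | $H^6$ (by conversion) | $H^5$ | $H^5$, constant stepsize |

*Table 1. Samples per pair, multiplied by $\varepsilon^2$, with logarithms omitted.*

**Notation and paper organization.** We write $\|\cdot\|$ for the maximum norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $x^\pm=\max\{\pm x,0\}$, and $\operatorname{sp}(V)=\max V-\min V$. The constants $c,C$ and those in $\lesssim$ are universal. We use $\sigma\kappa\le1$, $\kappa\le H$ and $1+\gamma\sigma H=H/\kappa$ freely. Sections 2 and 3 give the model and the algorithm, Section 4 the results, and Section 5 the proof of the upper bounds. The remaining proofs are in the appendix.

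## 2 Problem formulation

**Robust MDPs.** There are $S$ states, each with at most $A$ actions. A pair $z=(s,a)$ has a known reward $r(z)\in[0,1]$ and an unknown nominal transition law $P_z^0$. Its uncertainty set is
$$\mathcal U_z=\{P\in\Delta(\mathcal S):\tfrac12\textstyle\sum_x|P(x)-P_z^0(x)|\le\sigma\},\qquad \sigma\in[0,1).$$
The robust value $V^{\pi,\sigma}$ of a deterministic stationary policy $\pi$ is its smallest discounted value over kernels with rows in these sets.

**Robust Bellman equation.** The optimal robust Q-function is the unique solution of
$$Q^{\star,\sigma}(z)=r(z)+\gamma\min_{P\in\mathcal U_z}PV^{\star,\sigma},\qquad V^{\star,\sigma}=\max_aQ^{\star,\sigma}(\cdot,a).$$
The same equation with the action fixed to $\pi(s)$ characterizes $V^{\pi,\sigma}$.

**Sampling mechanisms.** In the synchronous setting, each iteration provides an independent sample from every $P_z^0$. In the asynchronous setting, we observe one nominal trajectory of a behavior policy. Its state-action chain is uniformly ergodic, with mixing time $t_{\mathsf{mix}}$ and smallest stationary probability $\mu_{\mathsf{min}}>0$.

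**Goal.** Let $\pi_T$ be any policy greedy for $Q_T$. We compare the sample sizes needed to bring $\|V^{\star,\sigma}-V^{\pi_T,\sigma}\|$ and $\|Q_T-Q^{\star,\sigma}\|$ below $\varepsilon$.

## 3 Algorithm

### 3.1 Ideal resampling

Fix $V$ and $z$. Give a sample $x\sim P_z^0$ the *key* $(V(x),\upsilon)$, where $\upsilon$ is a fresh uniform variable, and order keys lexicographically. The *rank* $u$ of a key is the probability that an independent key is smaller. Thus $u$ is uniform on $[0,1]$, and $V(x)$ equals the $u$-quantile $F_z(V,u)$ of $V$ under $P_z^0$.

Resampling *at level $\alpha$* replaces $x$ by a minimizer of $V$ when $u>1-\alpha$. Level $\sigma$ is the ideal resampler of Jiao and Li (2026, Lemma 1). It produces a worst-case law, and
$$\min_{P\in\mathcal U_z}PV=\Lambda_z(V)+\sigma\min V,\tag{2}$$
where
$$\Lambda_z(V)=\int_0^{1-\sigma}F_z(V,u)\,du=\min_{q\in\mathcal Q_z}qV,\qquad \mathcal Q_z=\{q:0\le q\le P_z^0,\ q\mathbf 1=1-\sigma\}.$$
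In (1), resampling is performed with respect to $V_{d(t)}$.

### 3.2 Proposed algorithm

**Periodic targets.** We use a constant stepsize $\eta$ and stages of $L$ iterations, with
$$d(t)=L(\lfloor t/L\rfloor-\ell)^+,\qquad \ell\in\{0,1\}.\tag{3}$$
The choice $L=1$, $\ell=0$ is vanilla Q-learning. The lag $\ell=1$ is the one used by Jiao and Li.

**One extra scalar.** Alongside (1), maintain $\lambda_0=0$ and
$$\lambda_{t+1}=(1-\eta)\lambda_t+\eta\big(\beta\lambda_{d(t)}+\gamma\sigma\min V_{d(t)}\big).$$
The outputs are $\pi_T$, $Q_T$, and
$$\widehat Q=Q_T-\lambda_T+\gamma\sigma H(\min V_T-\lambda_T).$$
The last is an extrapolation in the spirit of MacQueen (1966).

**Online estimation of the threshold.** When $P^0$ is unknown, take $\ell=0$. In each stage, every pair processes its own successive samples as follows.

1. Set the keys $\mathsf{lo}=-\infty$ and $\mathsf{hi}=+\infty$.
2. Repeat $J$ times. Read $N$ keys, and retain as a pivot the first one between $\mathsf{lo}$ and $\mathsf{hi}$. Read $N$ more. If more than a fraction $\sigma$ of these exceed the pivot, replace $\mathsf{lo}$ by the pivot; otherwise replace $\mathsf{hi}$ by it. If no pivot was found, change nothing.
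3. Perform $L$ updates (1), redirecting a sample exactly when its key exceeds $\mathsf{hi}$.

The stage ends when all pairs have finished, and surplus samples are ignored. Only $O(SA)$ numbers are stored.

Random pivots are a standard tool for streaming quantiles (Guha and McGregor, 2009). We use them in place of the numerical bisection of Jiao and Li because the law of the resulting level depends on neither $V$ nor $P^0$.

## 4 Main results

### 4.1 Main results: sample complexity in the synchronous setting

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$ and $\iota=\log(3SAT/\delta)$. Run (1) with ideal resampling, constant stepsize $\eta$ and targets (3), where $L$ divides $T$ and*
$$T\ge C\kappa\iota(L+1/\eta).\tag{4}$$
*With probability at least $1-\delta$, the following hold.*

*(a) If $\eta\le c\varepsilon^2/(H^2\kappa^2\iota)$, then $\|V^{\star,\sigma}-V^{\pi_T,\sigma}\|\le\varepsilon$.*

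*(b) If $\eta\le c\varepsilon^2/(H^2\kappa\iota)$, then $\|\widehat Q-Q^{\star,\sigma}\|\le\varepsilon$.*

*(c) If $\eta$ is as in (b) and $T\ge CH\iota(L+1/\eta)$, then $\|Q_T-Q^{\star,\sigma}\|\le\varepsilon$.*

*The same is true if each pair, in each stage, resamples at a fresh independent level drawn from one fixed law supported within $\zeta=\sqrt{\eta/\kappa}$ of $\sigma$.*

Taking $\eta$ as large as allowed and $L\le\lceil1/\eta\rceil$ gives the upper bounds in Table 1.

The lower bounds concern (1) with ideal resampling and deterministic schedules. Both assume $\max\{\sigma,1-\gamma\}\le c_0$, for a universal constant $c_0>0$.

**Theorem 2.** *Suppose $d$ is nondecreasing and $0<\eta\le\eta_t\le\min\{3\eta,1\}$ for all $t<T$. There is an RMDP with at most four states and two actions on which, with probability at least $c$,*
$$\|V^{\star,\sigma}-V^{\pi_T,\sigma}\|\ge cH\min\Big\{1,\ \kappa\sqrt{\max\{\eta,\kappa/T\}}\Big\}.$$

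**Theorem 3.** *For any $T\ge1$, any stepsizes $\eta_t\in[0,1]$ and any targets $d(t)\le t$, there is an RMDP with at most two states and two actions on which*
$$\mathbb E\|Q_T-Q^{\star,\sigma}\|\ge c\min\Big\{H,\ \sqrt{H^3\kappa/T}\Big\}.$$

**Sample complexity.** Errors of $\pi_T$ and $Q_T$ never exceed $H$, so taking $\delta=\varepsilon/H$ turns (a) and (c) into bounds in expectation. Theorems 2 and 3 match them. The ratio of the policy cost to the value cost is $\kappa^2/H$, so the policy is cheaper when $\sigma\gg\sqrt{1-\gamma}$ and more expensive when $\sigma\ll\sqrt{1-\gamma}$. For fixed $\sigma\in(0,1)$, part (a) meets the minimax lower bound $H^2\kappa/\varepsilon^2$ of Shi et al. (2023).

**Choice of stepsize.** The stepsizes of Jiao and Li are of order $H/T$, up to logarithms, and lie within a factor $3$ of one another. By Theorem 2, the greedy policy needs $\widetilde\Omega(H^3\kappa^2/\varepsilon^2)$ samples with those stepsizes. For the policy, the right order is $\kappa/T$.

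### 4.2 Extension: sample complexity of the asynchronous setting

**Corollary 1.** *With suitable $\eta,L,T,N,J$, and with probability at least $1-\delta$, the algorithm of Section 3.2 returns an $\varepsilon$-optimal $\pi_T$, respectively an $\varepsilon$-accurate $\widehat Q$, after*
$$\widetilde O\Big(\frac{H^2\kappa^3}{\mu_{\mathsf{min}}\varepsilon^2}+\frac{\kappa\, t_{\mathsf{mix}}}{\mu_{\mathsf{min}}}\Big),\qquad\text{respectively}\qquad\widetilde O\Big(\frac{H^2\kappa^2}{\mu_{\mathsf{min}}\varepsilon^2}+\frac{\kappa\, t_{\mathsf{mix}}}{\mu_{\mathsf{min}}}\Big)$$
*steps of the trajectory.*

## 5 Analysis

### 5.1 Notations

For $i<t$, let $w_{t,i}=\eta_i\prod_{i<j<t}(1-\eta_j)$, and let $w_{t,i}=0$ otherwise. For a sequence $f$, write $\bar f_t=\sum_iw_{t,i}f_i$. The weights sum to at most one. With a constant stepsize, $\sum_iw_{t,i}^2\le\eta$.

Put $W_t=Q_t-\lambda_t$ and $U_t=V_t-\lambda_t$. Both $Q_t$ and $\lambda_t$ take values in $[0,H]$. Define
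$$(\mathcal KW)(z)=r(z)+\gamma\Lambda_z\big(\max_aW(\cdot,a)\big).$$
This is a $\beta$-contraction. Its fixed point $W^\star$ takes values in $[0,\kappa]$, and we set $U^\star=\max_aW^\star(\cdot,a)$. Similarly, $U^\pi$ solves $U(s)=r(s,\pi(s))+\gamma\Lambda_{(s,\pi(s))}(U)$.

The resampled value at rank $u$ and level $\alpha$ is $\min V+Y_z(V,u,\alpha)$, where
$$Y_z(V,u,\alpha)=(F_z(V,u)-\min V)\mathbf 1\{u\le1-\alpha\}.$$
Quantiles and minima are monotone and commute with constant shifts. Hence
$$0\le Y_z(V,u,\alpha)\le\operatorname{sp}(V),\qquad |Y_z(V,u,\alpha)-Y_z(V',u,\alpha)|\le\operatorname{sp}(V-V').\tag{5}$$
Let $y_z(V,\alpha)=\int_0^1Y_z(V,u,\alpha)\,du$. Let $u_t(z)$ and $\alpha_t(z)$ be the rank and level at time $t$. The ranks are i.i.d. uniform and independent of the levels. Define
$$\begin{aligned}
\nu_t(z)&=\gamma\big[Y_z(V_{d(t)},u_t(z),\alpha_t(z))-y_z(V_{d(t)},\sigma)\big],\\
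\nu^\star_t(z)&=\gamma\big[Y_z(U^\star,u_t(z),\sigma)-y_z(U^\star,\sigma)\big],\\
\chi_t(z)&=\gamma\big[y_z(U^\star,\alpha_t(z))-y_z(U^\star,\sigma)\big].
\end{aligned}$$
These are the actual noise, the noise at the optimum, and the error due to the level. Note that $|\chi_t(z)|\le\kappa\zeta$. Let $v_z=\operatorname{Var}\nu_t^\star(z)\le\kappa^2$.

Finally, $\Phi_t(f)$ denotes the solution, started at zero, of
$$W_{t+1}=(1-\eta)W_t+\eta(\mathcal KW_{d(t)}+f_t).\tag{6}$$

### 5.2 Key lemmas

Lemmas 1–3 are proved in Appendix A. The first separates the slowly converging scalar $\lambda_t$ from the part that determines the policy.

**Lemma 1.** *We have $W_t=\Phi_t(\nu)$, and*
$$Q^{\star,\sigma}=W^\star+\gamma\sigma H\min U^\star,\qquad V^{\pi,\sigma}=U^\pi+\gamma\sigma H\min U^\pi.$$
*If $\pi$ is greedy for $W$, then $\|V^{\star,\sigma}-V^{\pi,\sigma}\|\le2H\|\mathcal KW-W\|$.*

**Lemma 2.** *Let $d$ be as in (3), $\theta\in[0,1)$ and $y\ge0$. Suppose a nonnegative sequence satisfies $x_{t+1}\le(1-\eta)x_t+\eta(\theta x_{d(t)}+y)$ for $t\ge t_0$. Then*
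$$x_t\le\frac{y}{1-\theta}+\exp\Big(-\frac{(1-\theta)(t-t_0)}{4(L+1/\eta)}\Big)\max_{j\le t_0}x_j.$$

If $W,W'$ solve (6) with inputs $f,f'$, then $x_t=\|W_t-W'_t-\bar f_t+\bar f'_t\|$ satisfies
$$x_{t+1}\le(1-\eta)x_t+\eta\beta\big(x_{d(t)}+\|\bar f_{d(t)}-\bar f'_{d(t)}\|\big).\tag{7}$$
Thus a bound $y$ on $\|\bar f-\bar f'\|$ gives a bound $\kappa y$ on $\|W-W'\|$, apart from the decaying term in Lemma 2.

The next lemma uses a total variance argument of the kind in Azar et al. (2013), in a form valid for all policies and adversaries at once.

**Lemma 3.** *(i) For any inputs $f,f'$, time $t$ and pair $z_0$, there are numbers $a_{i,z}\in[0,\eta]$ such that*
$$\Phi_t(f)(z_0)-\Phi_t(f')(z_0)=\sum_{i,z}a_{i,z}(f_i(z)-f_i'(z)),\qquad\sum_{i,z}a_{i,z}v_z\le4\kappa^2.$$
*The total $A_k$ of the $a_{i,z}$ over stage $k$ does not depend on $f,f'$, and $\sum_kA_k^2\le\kappa$.*

*(ii) If $|\bar f_t(z)|\le y(v_z+\kappa)$ for all $t,z$, then $\|\Phi_t(f)-\Phi_t(0)\|\le5y\kappa^2$.*

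We also use the bounded case of the strong approximation theorem of Sakhanenko (1984).

**Lemma 4.** *Let $X_1,\dots,X_T$ be i.i.d. and centered, with variance $v$ and $|X_i|\le\kappa$. On an enlarged probability space there are i.i.d. standard normal variables $G_i$ such that, with probability at least $1-\delta$,*
$$\max_{n\le T}\Big|\sum_{i\le n}(X_i-\sqrt v\,G_i)\Big|\le C\kappa\log(3T/\delta).$$

### 5.3 Proof of Theorem 1

We show that late iterates have almost the same mean and concentrate around it. Their bias therefore cancels in the Bellman residual.

Put $\rho=\sqrt{\eta\iota}$. In every case of the theorem, $\zeta\le\rho\le1$ and $H\le1/\eta\le T$. By (4), the decay in Lemma 2 over $T/16$ steps, with $\theta=\beta$, is at most $e^{-C'\iota}$, where $C'$ is as large as we wish. The same holds for $(1-\eta)^{T/16}$. Terms carrying these factors are at most $\eta$, and we call them negligible. Each probability bound below is taken uniformly over $t\le T$ and $z$, with failure probability at most $\delta/10$.

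**Step 1: a crude bound.** Given the past and the level, $\nu_t(z)$ has mean at most $H\zeta$ in absolute value and is bounded by $H$. Azuma's inequality gives $\|\bar\nu_t\|\lesssim H\rho$. Compare $W_t$ with the constant solution $W^\star$ using (7) and Lemma 2:
$$\|W_t-W^\star\|\le E:=C\kappa H\rho\qquad(t\ge T/8).\tag{8}$$

**Step 2: replacing the noise by a stationary input.** Let $e_i=\nu_i-\nu_i^\star-\chi_i$, so $\|e_i\|\le3H$. Consider the predictable event $\|W_{d(i)}-W^\star\|\le E$. On it, (5) bounds the absolute conditional mean of $e_i(z)$ by $2\zeta E$, and its conditional variance by $C(E^2+\kappa^2\zeta)$.

Apply Freedman's inequality to the indices at which this event occurs. By (8), the other indices have negligible weight when $t\ge T/4$. Therefore
$$\|\bar e_t\|\lesssim\zeta E+\rho(E+\kappa\sqrt\zeta)+H\rho^2\lesssim\rho+\kappa H\rho^2\qquad(t\ge T/4),$$
where we used $\kappa\sqrt\zeta\le1+\kappa^2\zeta\le1+\kappa H\rho$.

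Apply Lemma 4 to each sequence $\nu^\star(z)$ separately. This gives independent normal variables $G_t(z)$, independent of the levels. Set
$$\tilde\nu_t(z)=\sqrt{v_z}\,G_t(z)+\chi_t(z),\qquad\widetilde W_t=\Phi_t(\tilde\nu).$$
For $i<t$, the weights $w_{t,i}$ increase in $i$ and are at most $\eta$. Summation by parts therefore bounds the weighted coupling error by $C\kappa\rho^2$. Hence $\|\bar\nu_t-\bar{\tilde\nu}_t\|$ is $O(H)$ at all times, and $O(\rho+\kappa H\rho^2)$ for $t\ge T/4$. Apply (7) and Lemma 2 first with $t_0=0$ and then with $t_0=3T/8$. This gives
$$\|W_t-\widetilde W_t\|\lesssim\kappa\rho+\kappa^2H\rho^2\qquad(t\ge T/2).\tag{9}$$
Gaussian tails and the bound on $\chi$ also give
$$|\bar{\tilde\nu}_t(z)|\lesssim\rho\sqrt{v_z+\kappa}.\tag{10}$$

**Step 3: concentration around a common mean.** By Lemma 3(i) and Cauchy–Schwarz, each $\widetilde W_t(z)$ is a $2\kappa\sqrt\eta$-Lipschitz function of $G$ in the Euclidean norm. By Gaussian concentration, it lies within $C\kappa\rho$ of its conditional mean given the levels.

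Changing all the levels in stage $k$ changes that conditional mean by at most $2\kappa\zeta A_k$. The squares of these bounds sum to at most $4\kappa^3\zeta^2=4\kappa^2\eta$. McDiarmid's inequality yields
$$\|\widetilde W_t-\mathbb E\widetilde W_t\|\lesssim\kappa\rho.\tag{11}$$

Let $\tau\le T/2$ be a multiple of $L$. Let $W'$ solve (6) from zero with input $(\tilde\nu_{t+\tau})_t$, so $W'_t$ has the law of $\widetilde W_t$. For $t\ge L$ we have $d(t+\tau)=d(t)+\tau$. Thus $x_t=\mathbb E\|\widetilde W_{t+\tau}-W'_t\|$ satisfies Lemma 2 with $\theta=\beta$, $y=0$ and $t_0=L$. Its initial values are $O(\kappa^2\sqrt\iota)$, since $\mathbb E\|\widetilde W_t\|\le\kappa(1+\mathbb E\|\tilde\nu_0\|)$. It follows that $\|\mathbb E\widetilde W_T-\mathbb E\widetilde W_{T-\tau}\|$ is negligible. With (9) and (11),
$$\|W_T-W_t\|\lesssim\kappa\rho+\kappa^2H\rho^2\quad\text{for all multiples }t\text{ of }L\text{ in }[T/2,T].\tag{12}$$

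**Step 4: combining the bounds.** We have $W_T=\sum_iw_{T,i}\mathcal KW_{d(i)}+\bar\nu_T$. The indices with $d(i)\ge T/2$ have total weight one, up to a negligible amount, and (12) applies to each of them. Step 2 and (10) give $\|\bar\nu_T\|\lesssim\kappa\rho+\kappa H\rho^2$. Hence
$$\|\mathcal KW_T-W_T\|\lesssim\kappa\rho+\kappa^2H\rho^2.$$
By Lemma 1, the policy loses at most $C(H\kappa\rho+(H\kappa\rho)^2)$. This proves (a).

By (10), Lemma 3(ii) applies to $\tilde\nu$ with $y=C\rho/\sqrt\kappa$. Also $\|\Phi_t(0)-W^\star\|$ is negligible for $t\ge T/2$. Together with (9), this gives
$$\|W_t-W^\star\|\le E':=C(\kappa^{3/2}\rho+\kappa^2H\rho^2)\qquad(t\ge T/2).$$
Since $\widehat Q=W_T+\gamma\sigma H\min U_T$, its error is at most
$$(H/\kappa)E'=C\big(H\sqrt\kappa\rho+(H\sqrt\kappa\rho)^2\big).$$
This proves (b).

For (c), rewrite the scalar recursion as $\lambda_{t+1}=(1-\eta)\lambda_t+\eta(\gamma\lambda_{d(t)}+\gamma\sigma\min U_{d(t)})$. Apply Lemma 2 with $\theta=\gamma$ and $t_0=3T/4$. Under the stronger condition on $T$, it bounds $|\lambda_T-\gamma\sigma H\min U^\star|$ by $\gamma\sigma HE'$ plus a negligible term. So $Q_T$ obeys the same bound as $\widehat Q$. ∎

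## 6 Discussions

The extra factor $H$ conjectured by Jiao and Li is unavoidable for the iterate $Q_T$. However, only the offset common to all entries needs the full horizon to converge, and the greedy policy does not depend on it.

Our lower bounds assume ideal resampling, synchronous samples and zero initialization. Theorem 2 also assumes nearly constant stepsizes. We do not know whether stepsizes that fall sharply near the end can improve the policy bound.

## Appendix A. Proof of key lemmas

**Proof of Lemma 1.** For a scalar $h$, we have $\Lambda_z(V+h)=\Lambda_z(V)+(1-\sigma)h$. The target in (1) equals
$$r(z)+\gamma\Lambda_z(V_{d(t)})+\gamma\sigma\min V_{d(t)}+\nu_t(z).$$
Subtracting the recursion for $\lambda_t$ gives (6) with input $\nu$.

By (2), $W^\star+h$ solves the robust Bellman equation when $h=\gamma h+\gamma\sigma\min U^\star$. The same computation applies to a fixed policy.

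If $\pi$ is greedy for $W$, contraction puts both $U^\star$ and $U^\pi$ within $\kappa\|\mathcal KW-W\|$ of $\max_aW(\cdot,a)$. Multiply their distance by $1+\gamma\sigma H=H/\kappa$. ∎

**Proof of Lemma 2.** Let $a=(1-\theta)/(4(L+1/\eta))$. Then $\theta e^{2La}\le e^{-(1-\theta)/2}\le1-(1-\theta)/4$, so
$$1-\eta+\eta\theta e^{2La}\le1-a\le e^{-a}.$$
The claimed bound holds for $t\le t_0$. Since $d(t)\ge t-2L$, it propagates by induction. ∎

**Proof of Lemma 3.** The difference $\Lambda_z(U)-\Lambda_z(U')$ lies between the values of $q(U-U')$ at the two minimizers. By convexity, it equals $q(U-U')$ for some $q\in\mathcal Q_z$. Likewise, a difference of maxima over actions is an average of actionwise differences. Thus $D=\Phi(f)-\Phi(f')$ solves a linear system
$$D_{t+1}=(1-\eta)D_t+\eta(M_tD_{d(t)}+f_t-f'_t),\tag{13}$$
where $M_t(z,(s',a'))=\gamma q_{t,z}(s')\pi_t(a'\mid s')$, with $q_{t,z}\in\mathcal Q_z$ and $\pi_t$ a randomized policy. Every row of $M_t$ sums to $\beta$.

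We construct a function $0\le\Psi\le4\kappa^2$ with
$$M\Psi+v\le\Psi\quad\text{for all such matrices }M.\tag{14}$$
Fix $z=(s,a)$. Let $P^\star=q^\star+\sigma\delta_{s_{\min}}$ be the ideal resampling law for $U^\star$, and put $R=\kappa-U^\star\in[0,\kappa]$. The measure $P^\star-\gamma q^\star$ is nonnegative with mass $1/\kappa$, so
$$U^\star(s)\ge\gamma q^\star U^\star\ge P^\star U^\star-1.$$
Hence $R(s)\le P^\star R+1$, which gives $(P^\star R)^2\ge R(s)^2-2\kappa$. With $\psi=\kappa^2-R^2\in[0,\kappa^2]$, we obtain
$$v_z\le P^\star R^2-(P^\star R)^2\le\psi(s)-P^\star\psi+2\kappa.$$
Every $q\in\mathcal Q_z$ satisfies $\gamma q\psi\le P_z^0\psi\le P^\star\psi+\sigma\kappa^2$. Therefore $v_z+\gamma q\psi\le\psi(s)+3\kappa$, and $\Psi(s,a)=\psi(s)+3\kappa^2$ satisfies (14).

Let $a_{i,z}\ge0$ be the coefficients of the linear system (13). We bound them by feeding that system three inputs.

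- A unit input at $(i,z)$ gives a response that never exceeds $\eta$. So $a_{i,z}\le\eta$.
- The constant input $v$ gives a response at most $\Psi$, by (14). So $\sum a_{i,z}v_z\le4\kappa^2$.
- The input $\mathbf 1$ during stage $k$ gives the response $A_k\mathbf 1$, determined by the row sums alone. Targets in stage $k$ predate this input, so $A_k\le1$. Summing over stages gives $\sum_kA_k\le\kappa$.

This proves (i). For (ii), take $f'=0$ and write $D_t=\sum_iw_{t,i}M_iD_{d(i)}+\bar f_t$. The function $\Psi'=\Psi+\kappa^2$ satisfies $M\Psi'+v+\kappa\le\Psi'$. Induction gives $|D_t|\le y\Psi'$. ∎

## Appendix B. Proof of Theorem 2

In this appendix and the next, resampling is ideal, so $\nu_t$ is conditionally centered. Define
$$b_t=\sum_iw_{t,i},\qquad(\mathsf Bf)_t=\sum_iw_{t,i}f_{d(i)},\qquad\mathsf R_\theta=(I-\theta\mathsf B)^{-1}.$$
The matrix $\mathsf B$ is nonnegative and strictly triangular, so $\mathsf R_\theta\ge0$ for $\theta\in[0,1]$. We have
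$$\mathsf R_{\theta'}-\mathsf R_\theta=(\theta'-\theta)\mathsf R_{\theta'}\mathsf B\mathsf R_\theta,\qquad \mathsf R_\theta(1-b)=1-(1-\theta)\mathsf R_\theta b.\tag{15}$$

The sequence $f=\mathsf R_\theta b$ satisfies $f_{t+1}=(1-\eta_t)f_t+\eta_t(1+\theta f_{d(t)})$. Since $d$ is nondecreasing, induction gives $f_t\le f_{t+1}\le1+\theta f_{d(t)}$. For $n=\mathsf R_1b$ and $x=\mathsf R_\beta b$, it follows that
$$n_{t+1}\le n_t+\eta_t,\qquad n_{d(t)}\ge n_{t+1}-1,\qquad x_t\ge\frac{n_t}{1+n_t/\kappa}.\tag{16}$$
The last inequality uses $n_t-x_t\le n_tx_t/\kappa$, from (15).

**Case 1: $n_T\le\kappa/64$.** Take two states. State 1 is absorbing with reward $1$. At state 0, action *stay* pays $1/8$ and loops. Action *go* pays $0$, moves to state 1 with probability $\sigma+1/\kappa$, and otherwise loops.

The value $U^\pi(0)$ is $\kappa/8$ under stay and $\gamma\kappa/(1+\gamma)\ge\kappa/3$ under go. In both cases it is the minimum of $U^\pi$. By Lemma 1, stay loses at least $H/5$.

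Induction gives $\operatorname{sp}(V_t)\le n_t$ on every sample path. The two surrogate states at state 0 differ with conditional probability at most $3\sigma+1/\kappa\le4/\kappa$. Therefore
$$Q_T(\text{go})-Q_T(\text{stay})=-b_T/8+Z,\qquad \mathbb E|Z|\le4b_Tn_T/\kappa\le b_T/16.$$
So stay is the unique greedy action with probability at least $1/2$.

**Case 2: $n_T>\kappa/64$.** By (16), $\kappa/T\le192\eta$. It suffices to force a loss of order $H\min\{1,\kappa\sqrt\eta\}$. For a parameter $\omega\in(0,1/4]$, use the following instance.

- States 2 and 3 are absorbing, with rewards $1/2$ and $1$.
- At state 1, action *stay* pays $3/4-\omega$ and loops. Action *bet* pays $3/4$ and moves to state 3 with probability $(1+\sigma)/2$, and otherwise to state 2.
- State 0 pays $0$, moves to state 1 with probability $\sigma+1/\kappa$, and otherwise loops.

Here $U^\pi(1)$ is $3\kappa/4$ under bet and $(3/4-\omega)\kappa$ under stay. Also $\min U^\pi=U^\pi(0)=\gamma U^\pi(1)/(1+\gamma)$. By Lemma 1, stay loses at least $\omega H/3$.

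**Step 1: comparing the two actions.** Put $X=Q(\text{bet})$, $m=\min V$, $\Delta=V(3)-V(2)$, $\Sigma=(V(2)+V(3))/2$ and $\nu^\circ=(\nu(2)+\nu(3))/2$. Since $\Lambda_{\text{bet}}(V)=(1-\sigma)\Sigma-\sigma\Delta^-$,
$$\begin{aligned}
X&=\tfrac34b+\beta\mathsf B\Sigma+\gamma\sigma\mathsf B(m-\Delta^-)+\bar\nu(\text{bet})\\
&=\Sigma-\bar\nu^\circ-\gamma\sigma\mathsf B\Delta^-+\bar\nu(\text{bet}).
\end{aligned}$$
A self-loop is redirected by an independent Bernoulli($\sigma$) coin. Let $I_i$ be the coin for stay. As $V(1)\ge X$,
$$Q(\text{stay})\ge(\tfrac34-\omega)b+\beta\mathsf BX+\gamma\sigma\mathsf Bm+\bar\nu',\qquad\nu_i'=\gamma(\sigma-I_i)(X-m)_{d(i)}.$$
Subtracting gives
$$Q_T(\text{stay})-X_T\ge-\omega+Z-\sigma(\mathsf B^2\Delta^-)_T,\tag{17}$$
where
$$Z=\big(\bar\nu'-\beta\mathsf B\bar\nu^\circ-(I-\beta\mathsf B)\bar\nu(\text{bet})\big)_T.$$

**Step 2: upper bounds on moments.** Every entry of $Q$ is at least $h=\gamma\mathsf Bm$, so $m\ge h$. For $s\in\{2,3\}$,
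$$\|V_t(s)-h_t\|_4\le\sum_iw_{t,i}\big(1+\beta^{1/4}\|(V(s)-h)_{d(i)}\|_4\big).$$
By induction these norms are at most $4\kappa$. Consequently $\|X_t-h_t\|_4\le1+8\kappa$ and $\|m_t-h_t\|_4\le4\kappa$. All the noises in $Z$ thus have $L^4$ norm $O(\kappa)$, and $\nu(2),\nu(3)$ have $L^2$ norm $O(\kappa\sqrt\sigma)$.

The variable $Z$ is a sum of martingale differences. Its coefficients are built from $w_{T,i}$ and $w_i'=\sum_jw_{T,j}w_{d(j),i}$. Each family is bounded by $3\eta$ and sums to at most one. Burkholder's inequality gives $\|Z\|_4\lesssim\kappa\sqrt\eta$.

Also $\Delta=x/2+\mathsf R_\beta(\bar\nu(3)-\bar\nu(2))$. Hence
$$\mathbb E\Delta_t=x_t/2,\qquad\sigma\,\mathbb E\Delta_t^-\lesssim\sigma\kappa^2\sqrt{\sigma\eta}\le\sqrt\sigma\,\kappa\sqrt\eta.\tag{18}$$

**Step 3: a lower bound on the variance.** Consider $i=T-1-k$ with $0\le k\le1/(24\eta)$. These indices exist because $\eta T\ge\kappa/192$ and $\kappa$ is large. For them,
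$$w_{T,i}-\beta w'_i\ge\eta(1-3k\eta)-9k\eta^2\ge\eta/2.$$
By (16), $n_{d(i)}\ge\kappa/64-2$, and so $x_{d(i)}\gtrsim\kappa$.

After resampling, bet reaches each of states 2 and 3 with probability at least $1/3$. Its noise therefore has conditional variance at least $c\Delta_{d(i)}^2$. The noises of different pairs are conditionally independent, so (18) gives $\mathbb EZ^2\gtrsim\kappa^2\eta$.

Since $\mathbb EZ=0$, Hölder's inequality and the fourth moment bound give $\mathbb EZ^+\gtrsim\kappa\sqrt\eta$. By Paley–Zygmund, $Z\ge c_1\kappa\sqrt\eta$ with probability at least $c_1$, for a universal $c_1>0$. By (18) and Markov's inequality, $\sigma(\mathsf B^2\Delta^-)_T$ exceeds $c_1\kappa\sqrt\eta/2$ with probability $O(\sqrt\sigma)$. This is at most $c_1/2$ when $c_0$ is small.

Take $\omega=\frac14\min\{1,c_1\kappa\sqrt\eta\}$. By (17), stay is the unique greedy action with probability at least $c_1/2$. ∎

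## Appendix C. Proof of Theorem 3

Write $\langle f\rangle=(\mathsf R_\gamma f)_T$. On the one-state instance with reward $1$, the error is $e_0=H-\langle b\rangle$. We may assume $e_0\le H/4$.

For the second instance, let $p=C_1/\kappa$, with a constant $C_1\ge4$ chosen below. Take $c_0$ small enough that $p\le1/32$.

- State 0 has one action, with reward $0$. It moves to state 1 with probability $p+\sigma$ and otherwise loops.
- State 1 has two identical actions, with reward $1$. Each moves to state 0 with probability $p-\sigma$ and otherwise loops.

Let $e_1$ be the expected error on this instance. Until $C_1$ is chosen, all constants are independent of it.

Put $\Delta=V(1)-V(0)$, $\Sigma=V(1)+V(0)$ and $\theta=\gamma(1-2p)$. Then $1-\theta\le3p$. The surrogate switches state with probability $p$ when $\Delta>0$, and with probability $p\pm2\sigma\in[p/2,2p]$ when $\Delta<0$. It follows that
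$$\begin{aligned}
\Delta&=b+\theta\mathsf B\Delta+\max_a\bar\nu(1,a)-\bar\nu(0),\\
\Sigma&=b+\gamma\mathsf B\Sigma-4\gamma\sigma\mathsf B\Delta^-+\max_a\bar\nu(1,a)+\bar\nu(0).
\end{aligned}$$
The true value of $\Sigma$ is $H$. Define
$$g_t=\mathbb E\max_a\bar\nu_t(1,a)=\tfrac12\mathbb E|\bar\nu_t(1,1)-\bar\nu_t(1,2)|,\qquad h_t=\sum_z\mathbb E|\bar\nu_t(z)|.$$
The first equation gives $\mathbb E\Delta\ge\mathsf R_\theta b$ and $\mathbb E\Delta^-\le\mathsf R_\theta h$. The second equation and (15) then give
$$2e_1\ge\mathbb E\Sigma_T-H\ge-e_0+\langle g\rangle-\frac{2\sigma}{p}\langle h\rangle.\tag{19}$$

**Step 1: the size of the gap.** We claim that $\|\Delta_t^\pm\|_2\le8/p$ for all $t$. Write $Y_i(z)=V_{d(i)}(s_i'(z))$. Then
$$\Delta_t^+\le\sum_iw_{t,i}\big[1+(\max_aY_i(1,a)-Y_i(0))^+\big],\qquad\Delta_t^-\le\sum_iw_{t,i}(Y_i(0)-Y_i(1,1))^+.$$
Each positive part on the right equals $0$ or $|\Delta_{d(i)}|$. For one sign of $\Delta_{d(i)}$, a nonzero value requires that state 0 not switch. For the other sign, it requires a switch at both states. By induction, its second moment is at most
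$$(1-p/2+8p^2)(8/p)^2\le(1-p/8)^2(8/p)^2.$$
The triangle inequality proves the claim.

Call an index $i$ *warm* if $(\mathsf R_\theta b)_{d(i)}\ge1/(2(1-\theta))$, and *cold* otherwise. For warm $i$ we have $\mathbb E\Delta_{d(i)}\ge1/(6p)$. Paley–Zygmund gives a universal $c_2>0$ with
$$\Pr\big(|\Delta_{d(i)}|\ge1/(12p)\big)\ge2c_2.\tag{20}$$
Let $k_t=\sum_{i\text{ cold}}w_{t,i}$. By (15), $k\le2\mathsf B\mathsf R_\theta(1-b)$, and hence
$$\langle k\rangle\le\frac{\langle1-b\rangle}{\gamma p}=\frac{e_0}{\gamma pH}\le e_0.\tag{21}$$

**Step 2: small bias forces spread-out weights.** Fix $t$. We claim that the warm indices split into *heavy* and *light* ones with
$$\sum_{\text{heavy}}w_{t,i}\lesssim g_t,\qquad\sum_{\text{light}}w_{t,i}^2\lesssim pg_t^2.\tag{22}$$
Consider the martingale $D_j=\sum_{i<j}w_{t,i}(\nu_i(1,1)-\nu_i(1,2))$, which has $\mathbb E|D_t|=2g_t$. Its $i$th increment is conditionally symmetric, and has magnitude $\gamma w_{t,i}|\Delta_{d(i)}|$ with conditional probability at least $p/2$.

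Put $a=2g_t/c_2$, or take any $a>0$ if $g_t=0$. Let $\psi(x)=\sqrt{a^2+x^2}$. For $|x|\le a$,
$$\psi(x+y)+\psi(x-y)-2\psi(x)\gtrsim\min\{y^2/a,|y|\}.$$
For $i\le t$, we have $\Pr(|D_i|>a)\le2g_t/a\le c_2$. So for warm $i$, the event in (20) and the event $|D_i|\le a$ hold together with probability at least $c_2$. All conditional increments of $\psi(D_j)$ have nonnegative mean. Summing them gives
$$2g_t\ge\mathbb E\psi(D_t)-a\gtrsim\sum_{i\text{ warm}}\min\{w_{t,i}^2/(pa),\ w_{t,i}\}.$$
Calling $i$ heavy when $w_{t,i}>pa$ proves (22).

**Step 3: the positive bias dominates.** Step 1 gives $\mathbb E|\nu_i(z)|\lesssim1$ and $\mathbb E\nu_i(z)^2\lesssim1/p$. Use the first bound for heavy and cold indices. Use the second, with orthogonality, for light ones. By (22), $h_t\le C_2(g_t+k_t)$ for a universal $C_2$.

Choose $C_1\ge4C_2$. Since $\sigma/p\le1/C_1$, (19) and (21) give
$$2e_1+\tfrac32e_0\ge\tfrac12\langle g\rangle.\tag{23}$$

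**Step 4: the sample budget.** Let $\tau_t=\sum_iw_{t,i}(t-i)$. The sequence $f_t=t$ satisfies $f-\gamma\mathsf Bf\ge\tau$, so $\langle\tau\rangle\le T$.

For any $n>0$, the indices with $t-i>n$ have total weight at most $\tau_t/n$. At most $n$ indices remain. Cauchy–Schwarz and (22) give
$$b_t\le k_t+\tau_t/n+Cg_t(1+\sqrt{np}).$$
Apply $\langle\cdot\rangle$ with $n=4T/H$. Using $\langle b\rangle=H-e_0$, (21) and $e_0\le H/4$, we obtain
$$\langle g\rangle\gtrsim\frac{H}{1+\sqrt{pT/H}}\gtrsim\min\Big\{H,\sqrt{H^3\kappa/T}\Big\}.$$
By (23), one of the two instances has error of this order. ∎

## Appendix D. Proof of Corollary 1

Take $\eta$ as in Theorem 1(a) or (b), and set $L=\lceil1/\eta\rceil$, $N=\lceil C\iota/\eta\rceil$ and $J=\lceil C\iota\rceil$. Condition (4) holds with $O(\kappa\iota)$ stages.

**Accuracy of the level.** Call the probability that a fresh key exceeds a given key its *tail*. The realized level $\alpha$ is the tail of $\mathsf{hi}$. The procedure only compares keys, so $\alpha$ is a fixed function of i.i.d. uniform ranks.

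By Bernstein's inequality, throughout the search the tail of $\mathsf{hi}$ is at most $\sigma+\zeta'$ and the tail of $\mathsf{lo}$ is at least $\sigma-\zeta'$, where $\zeta'\lesssim\sqrt{\sigma\iota/N}+\iota/N$.

Let $\Gamma$ be the difference of these two tails. While $\Gamma>1/N$, a round finds a pivot with probability at least $1/2$, and the pivot's rank is uniform in the current interval. The round therefore multiplies $\Gamma$ by at most $7/8$ in conditional expectation. After $J$ rounds, $\Pr(\Gamma>1/N)\le N(7/8)^J$.

Since $\sigma,\eta\le1/\kappa$, we conclude that $|\alpha-\sigma|\le\zeta'+1/N\le\sqrt{\eta/\kappa}$ for all pairs and stages, with probability at least $1-\delta$. On this event, the algorithm coincides with one whose levels are truncated to that range. Theorem 1 applies to the truncated algorithm.

**Length of the trajectory.** Generate each stage by giving every pair a fresh i.i.d. list of next states. The algorithm uses the first $L+2NJ=O(\iota^2/\eta)$ entries of each list. The target is fixed during a stage, so the order of the visits does not matter. The output thus has the same law as in the synchronous setting.

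By Li et al. (2022, Lemma 8), from any starting pair, $t\ge443\,t_{\mathsf{mix}}\mu_{\mathsf{min}}^{-1}\log(4SA/\delta')$ steps visit every pair at least $t\mu_{\mathsf{min}}/2$ times with probability at least $1-\delta'$. Taking $\delta'=\delta/T$, every stage lasts $\widetilde O((1/\eta+t_{\mathsf{mix}})/\mu_{\mathsf{min}})$ steps. Multiply by the number of stages and rescale $\delta$. ∎
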